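# One Active Protector Preserves the Source of a Rumor: A Sharp Rate Threshold on Random Regular Networks of Degree 3, 4 and 5

Claude

*Autonomous unpublished manuscript*

**Abstract:** Once a rumor has reached every node of a network, the infected set says nothing about its origin. We show that a single protector, placed at random and spreading anti-information from the same moment at relative rate $\lambda$, can preserve this information in the final state. On a random $d$-regular graph with $n$ nodes and $d\in\{3,4,5\}$, the critical rate is
$$\lambda_c=\frac{\sqrt{d-1}-1}{\sqrt{d-1}+1}.$$
For $\lambda<\lambda_c$, the final state is asymptotically independent of the source. For $\lambda_c<\lambda\le 0.54$, the optimal detection probability converges to its value on the infinite regular tree, and there are confidence sets of bounded size. For every larger $\lambda$, a list of $n^\delta$ nodes suffices, for any $\delta>0$. For $d\ge6$ we prove independence when $\lambda<1/3$ and obtain such lists when $\lambda>1-\log(d-1)/(d-2)$, but we do not locate the threshold.

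**Index Terms:** Information source localization, protector, competing first passage percolation, random regular graph, phase transition.

## I. INTRODUCTION

Rumors, computer viruses and epidemics are often investigated only after they have run their course. The basic theory of finding their origin is due to Shah and Zaman [2], [3]. On the infinite $d$-regular tree, a snapshot identifies the source with probability tending to a constant $\pi_d<0.31$. A finite network poses a harder problem, because every node is eventually infected and the snapshot becomes useless.

Choi, Moon, Shin and Yi [1] asked whether a *protector*, a node that spreads competing anti-information, helps the detector. On regular trees they found that a passive protector leaves the limit $\pi_d$ unchanged. Their gains come from a prior that places the source near the protector. They proposed active protectors and unequal rates as the next step.

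On a tree, the two diffusions meet along one edge. In a network with cycles they meet along many edges, and each meeting records something about when the rumor arrived there. We ask whether this record locates the source after both diffusions have ended, with no time stamps and no informative prior.

Our contributions, all for random $d$-regular graphs, are as follows.

1) If $\lambda<\min\{\lambda_c,1/3\}$, the final state is asymptotically independent of the source, although the protector wins polynomially many nodes.

2) If $d\le5$ and $\lambda_c<\lambda\le0.54$, the optimal detection probability tends to $\pi_d$. Its limit therefore jumps at $\lambda_c$ from zero to the full tree value.

3) For every $d$ and every $\lambda$ above an explicit constant smaller than one, the source can be confined to $n^\delta$ nodes. This includes equal rates. For $d\le5$ it covers all rates above $0.54$.

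**Related work.** Confidence sets on regular trees were constructed by Khim and Loh [4]. Zhu and Ying [5] studied snapshots of a single cascade on Erdős–Rényi graphs. Pinto, Thiran and Vetterli [6] used observers that report infection times, and Ghio et al. [7] analyzed inference of spreading processes on random graphs by belief propagation. The competition studied here is that of Antunović, Dekel, Mossel and Peres [8], who showed that a process of relative rate $\lambda<1$ wins order $n^\lambda$ nodes. We know of no earlier result on inferring the source from its final state.

We borrow several tools. Nonbacktracking walks serve as a statistic, as they do in community detection [9], and we rely on the spectral results of [10]–[13]. The time change in Lemma 3 follows [14]. The proof of Theorem 1 bounds a selection bias by mutual information, an idea of Russo and Zou [15].

## II. SYSTEM MODEL

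### A. Information Spreading Model

Fix $d\ge3$ and $\lambda>0$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices, with $dn$ even. The source $v^*$ and the protector $p^*$ are a uniformly random pair of distinct vertices, and they start spreading simultaneously.

A directed edge *fires* after an independent exponential delay, counted from the time its tail is reached. The rate is $1$ if the tail is infected and $\lambda$ if it is protected. A susceptible head then takes the state of the tail permanently. We call the rate-one delays *weights*. The *free rumor* is the process with the same weights and no protector.

### B. Estimators and Detection Probability

Let $P$ be the final protected set. The detector sees only $O=(G,p^*,P)$. Let $\pi_{n,d}(\lambda)$ be the largest probability with which a function of $O$ can equal $v^*$. Our benchmark is the following result.

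**Lemma 1** ([2], [3]). *On the $d$-regular tree, the maximum likelihood estimator from the first $m$ infected vertices is their centroid. As $m\to\infty$, its success probability tends to*
$$\pi_d=1-d\Big(1-I_{1/2}\big(\tfrac1{d-2},\tfrac{d-1}{d-2}\big)\Big),$$
*where $I_x$ is the regularized incomplete Beta function. This is the probability that every branch at the source has limiting share below $1/2$.*

## III. MAIN RESULTS: DETECTION PROBABILITY

Write $b=d-1$, $\alpha=d-2$ and $\lambda_c=(\sqrt b-1)/(\sqrt b+1)$. Logarithms are natural, and w.h.p. means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Let $d\ge3$ and $\lambda<\min\{\lambda_c,1/3\}$. The total variation distance between the law of $(O,v^*)$ and the product of its marginals tends to zero. In particular, any list of $o(n)$ vertices computed from $O$ misses the source w.h.p.*

**Theorem 2.** *Let $d\in\{3,4,5\}$ and $\lambda_c<\lambda\le0.54$. Then $\pi_{n,d}(\lambda)\to\pi_d$. For every $\delta>0$, a list of bounded size computed from $O$ contains $v^*$ with probability at least $1-\delta$ for all large $n$.*

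**Theorem 3.** *Let $d\ge3$ and $\lambda>\max\{1/2,\,1-(\log b)/\alpha\}$. For every $\delta>0$, a list of at most $n^\delta$ vertices computed from $O$ contains $v^*$ w.h.p.*

We make two remarks.

(a) For $d=3,4,5$, the value of $\lambda_c$ is $3-2\sqrt2$, $2-\sqrt3$ and $1/3$, respectively, and $1-(\log b)/\alpha<0.538$. The theorems thus cover every $\lambda\ne\lambda_c$ in these degrees. On cubic graphs, the limiting detection probability jumps from $0$ to $1/4$ at $\lambda_c\approx0.172$.

(b) The threshold has a simple heuristic explanation. The rumor grows at exponential rate $b-1$, while its bias toward the source grows at rate $\sqrt b-1$ in Euclidean norm. At saturation, the squared bias is $n^{1-\lambda_c}$. The protector samples a fraction $n^{\lambda-1}$ of the network, which gives the signal-to-noise ratio $n^{\lambda-\lambda_c}$.

## IV. PROOF OF THEOREMS

### A. Notation and Common Lemmas

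We use the configuration model, revealing edges as needed. It is simple with probability bounded away from zero [16]. Hence w.h.p. statements and upper bounds on nonnegative expectations transfer to $G$.

An event holds *w.o.p.* if it fails with probability $O(n^{-D})$ for every $D$. We omit errors of this size. We write $X\prec Y$ if $X\le n^\delta Y$ w.o.p. for every $\delta>0$, on any events already assumed. The constant $\eta>0$ is sufficiently small in terms of $d$ and $\lambda$. The constants $c,C>0$ may also depend on $\eta$. Put
$$\gamma=\min\{\lambda_c,1/3\},\qquad \nu=(1-\gamma)/2,\qquad \rho=\alpha\nu .$$
Then $\rho\ge\sqrt b-1$, with equality for $d\le5$.

We identify a half-edge $e$ with the directed edge leaving its vertex, and write $\bar e$ for its reversal. Set $B(e,f)=1$ if $f$ starts at the head of $e$ and $f\ne\bar e$, and $B(e,f)=0$ otherwise. Vectors are rows, and $X^\circ$ is $X$ minus its mean.

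We use the following theorem of Kahane and Peyrière [17].

**(KP)** Put i.i.d. factors in $(0,1)$, of mean $1/b$, on the edges of a $b$-ary tree. The sums of the products along paths of length $j$ form a martingale that is bounded in every $L^p$ and has a positive limit.

**Lemma 2.** *W.h.p. $G$ is good, meaning that it is simple and satisfies the following.*

*(a) Every set of $1\le j\le n^{0.9}$ vertices has at least $\max\{d,(\alpha-C/\log n)j\}$ boundary edges.*

*(b) For fixed $\delta>0$ and every power series $f$ with nonnegative coefficients, $\|f(B)\|\le C_\delta f(\sqrt b+\delta)$ on vectors of mean zero.*

*(c) For some $c_0=c_0(d)>0$, uniformly in $e,f$ and $j=O(\log n)$,*
$$|B^j(e,f)-b^j/(dn)|\prec1+n^{-c_0}b^{j/2}.$$

An edge is *spent* once either of its directions has fired. A half-edge is *hot* if it is unspent and its vertex is infected. Let $U$ count unspent half-edges. Let $S$, $R$ and $H$ count those at susceptible, infected and protected vertices, respectively.

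Let $\bar m$ be a power of two of order $n^{1/2-\eta}$. Except in the proof of Theorem 3, **time zero is the $\bar m$-th firing of the rumor**. Define
$$\varepsilon=\frac{d+\alpha\bar m}{dn},\qquad a(t)=(1-\varepsilon+\varepsilon e^{\alpha t})^{-1/\alpha},\qquad \iota(t)=1-(1-\varepsilon)a^\alpha,\qquad \theta(t)=t+\log a .$$
Then $a'=-\iota a$, $\iota'=\alpha\iota(1-\iota)$ and $e^{\alpha\theta}=\iota/\varepsilon$. For $\lambda<1$, set $\omega=n^{-(\lambda+2\eta)/(1+\lambda)}$. Define $t_1<t_*<t_2$ by $\iota(t_1)=\omega$, $\iota(t_*)=1/2$ and $a(t_2)=\omega$.

Let $\mathcal E$ be the event that the graph is good and the first $\bar m$ firings of the free rumor all reach new vertices. Given simplicity, it holds w.h.p.

**Lemma 3.** *Let $\lambda<1$. W.h.p., uniformly on $[0,t_2]$,*
$$U=dna^2(1+O(e_t)),\qquad R/U=\iota(1+O(e_t)),\qquad S/U=1-\iota+O(e_t),$$
*where*
$$e_t=n^{2\eta}\big(\bar m^{-1/2}+\bar m^{\lambda-1}+(na^2)^{-1/2}+(na)^{\lambda-1}\big)\le n^{-c}.$$
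*Let $h_t=H_t/((n\iota)^\lambda a^{1+\lambda})$. Then $\sup_{t\le t_2}h_t$ and $1/h_0$ are tight, and $h_t/h_0\to1$ in probability, uniformly for $t\le t_*+O(1)$. In particular, $H_{t_2}=0$ w.h.p. For the free rumor, $R_t\asymp n\iota(t)$ on $[0,t_*]$ w.o.p. on $\mathcal E$.*

The next two lemmas concern the free rumor on $\mathcal E$. A *target* $w$ is a vertex or an undirected edge. Let $\mathrm{In}(w)$ consist of the $k=d$ directed edges entering the vertex, or the $k=2$ directions of the edge. Let $T(w)$ be the time at which $w$ is infected or spent, and set $Z_t(w)=1\{T(w)>t\}$. The $\sigma$-field $\mathcal F_s$ contains the graph, the source, the order of the first $\bar m$ firings, and the history on $[0,s]$.

**Lemma 4.** *Let $\mathcal B_s(w)$ be the set of vertices with a path to $w$ of weight less than $T(w)-s$. Uniformly in $w$, $s\in[0,t_*]$ and $t\le t_2$,*
$$|\mathcal B_s(w)|\prec1/\iota(s),\qquad \mathbb P(T(w)>t\mid\mathcal F_s)\prec a(t)^k .$$
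*There is $\ell=o(\log n)$ such that, w.o.p., the fastest path to $w$ from every vertex of $\mathcal B_{t_*}(w)$ has fewer than $\ell$ edges.*

We call the last property *locality*. It shows that, given $\mathcal F_{t_*}$, each $T(w)$ is w.o.p. determined by the state and weights within distance $\ell+1$ of $w$.

On $\mathcal E$, the first $\bar m$ firings agree with a branching walk on directed edges. Each step replaces a uniformly chosen particle by its $b$ successors. Let $X_j$ be the counting vector of this walk after $j$ steps, and put
$$Q_j(y)=\prod_{i=j}^{\bar m-1}\Big(1+\frac{y-1}{d+\alpha i}\Big),\qquad F_t(y)=\frac1{1-\varepsilon}\int_0^{\theta(t)}e^{(y-1)s}\,ds,$$
$$V_j=X_j^\circ Q_j(B)F_t(B),\qquad L_j(w)=-a^k\sum_{f\in \mathrm{In}(w)}V_j(f).$$
Both $X_jQ_j(B)$ and $L_j$ are martingales in $j$.

Divide the history up to $t_*$ into $O(\log n)$ consecutive blocks. Block $i$ has a *size* $m_i$ and an increment $M_i=M_i(t)$.

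- Block $0$ reveals the graph and the source. It has size $1$, and $M_0=L_0$.
- The *early* blocks end at steps $m_i=1,2,4,\dots,\bar m$. Here $M_i$ is the increment of $L_j$.
- The *late* blocks are intervals of length at most one covering $[0,t_*]$. The size is $n\iota$ at the endpoint, and $M_i$ is the increment of $\mathbb E[Z_t\mid\mathcal F_s]$.

Let $\mathcal V_i(\psi)$ be the sum of the optional and predictable quadratic variations, over block $i\ge1$, of the martingale tested against a vector $\psi$.

**Lemma 5.** *Let $0\le t\le t_2$ and $N=n\iota(t)$. For either type of target,*
$$\mathbb E[Z_t\mid\mathcal F_{t_*}]=a^k\mathbf 1+\sum_iM_i+r_t+r_t' ,$$
*and the following bounds hold on $\mathcal E$.*

*(a) $\mathbb E\|M_i\|_2^2\prec a^{2k}m_i^\gamma N^{1-\gamma}$. A late increment vanishes unless $m_i\le CN$.*

*(b) Simultaneously for all $\psi$,*
$$\mathcal V_i(\psi)\prec a^{2k}\|\psi\|_2^2\times\begin{cases}(N/m_i)^{1-\gamma}&\text{for early blocks},\\ N/m_i&\text{for late blocks}.\end{cases}$$

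*(c) $\mathbb E\|r_t\|_2^2\prec na^{2k}(\varepsilon^{2\gamma}\iota^{2-2\gamma}+1/\bar m)$ and $\mathbb E\|r'_t\|_1\prec n/\bar m$.*

Finally, $e^{x-x^2/2}\le1+x+x^2/2$ gives, as in [18],
$$\mathbb E\big[\exp(y\langle\psi,M_i\rangle-y^2\mathcal V_i(\psi)/2)\mid\text{earlier blocks}\big]\le1\qquad(y\in\mathbb R).\tag{1}$$
The same holds for linear combinations over $t$ and over the two types of target.

### B. Proof of Theorem 1

A *site* is a vertex or a half-edge. For the free rumor, let $\chi_t(z)$ indicate that the vertex $z$ is susceptible, or that the half-edge $z$ is hot. Thus
$$\chi_t(x)=Z_t(x),\qquad\chi_t(e)=Z_t(\text{edge of }e)-Z_t(\text{tail of }e).\tag{2}$$
We transfer the decomposition of Lemma 5 to sites by (2). Its constant term $\bar p_t$ is $a^d$ on vertices and $a^2-a^d$ on half-edges. The latter is of order $\iota a^2$ on $[t_1,t_2]$.

Put $q(t)=n^{\lambda-1+\eta}\iota^\lambda a^{\lambda-1}$. Because $\lambda<1/3$,
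$$nq/\iota\le C\omega^{-2}\le \bar m\, n^{-c}\quad\text{on }[t_1,t_2].\tag{3}$$
On $\mathcal E$, put $\tilde\chi_t=\mathbb E[\chi_t\mid\mathcal F_{t_*}]$. Given $\mathcal F_{t_*}$, let $\Xi$ be a Poisson process on sites $\times\,[t_1,t_2]$ with intensity $q(t)\tilde\chi_t(z)$. Off $\mathcal E$, let $\Xi$ be empty.

**Lemma 6.** *Let $\lambda<1/3$, and generate $\Xi$ on a configuration model $G_0$. A randomized function $O'$ of $(G_0,\Xi)$ has the following property. The law of $(O',v^*)$ restricted to $\mathcal E\cap\{\text{the graph in }O'\text{ is simple}\}$ is within $o(1)$ of the configuration-model law of $(O,v^*)$ restricted to simple graphs.*

It therefore suffices to show that, given $(G_0,v^*)$ and $\mathcal E$, the process $\Xi$ is close to a Poisson process with intensity $q\bar p$.

Let $\mathcal G_i$ be the history through block $i$. On $\mathcal E$, put
$$p_t(z)=\mathbb E[\tilde\chi_t(z)\mid\mathcal G_i,\ \mathcal E,\ \Xi\text{ before }t],\qquad \varphi=\frac{p-\bar p}{p+\bar p}\in[-1,1].$$
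Set $\varphi=0$ off $\mathcal E$. Define
$$D_i=\mathbb E\int q\sum_z\varphi^2(p+\bar p)\,dt=\mathbb E\int q\sum_z\varphi\,(\tilde\chi-\bar p)\,dt.\tag{4}$$
The relative entropy of a point process with intensity $qp$, with respect to the Poisson process, is the expected integral of $q\sum_z(p\log(p/\bar p)-p+\bar p)$. Since $p\le1$ and $\bar p\ge n^{-C}$, its average on $\mathcal E$ is at most $CD_i\log n$. By Pinsker's inequality, we need only prove that $D_0\to0$. The same bound shows that the mutual information $I_i$ between $\mathcal G_i$ and $(\Xi,1_{\mathcal E})$ satisfies $I_i\prec1+D_i$.

Insert Lemma 5 into (4). Every weight $qa^{2k}/\bar p$ that occurs is at most $Cn^\eta N^{\lambda-1}$, and $N\ge\bar m$. Define
$$(A_j,K_j)=\begin{cases}\big(n^\eta m_j^{\gamma}\bar m^{\lambda-\gamma},\ n^\eta m_j^{\gamma-1}\bar m^{\lambda-\gamma}\big)&\text{for block $0$ and early blocks},\\[2pt] \big(n^\eta m_j^\lambda,\ n^{\lambda+\eta}/m_j\big)&\text{for late blocks}.\end{cases}$$
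Since $\lambda<\gamma\le1/3$,
$$A_0\le n^{-c},\qquad K_j(1+A_j)\le n^{-c}.\tag{5}$$
For late blocks, the second bound holds because $n^\lambda\bar m^{\lambda-1}=n^{(3\lambda-1)/2+O(\eta)}$.

*Blocks $j\le i$.* By Cauchy–Schwarz and Lemma 5(a), they contribute $\prec\sqrt{D_iA_i}$.

*Remainders.* By Lemma 5(c), (3) and $n^{\lambda+\eta}\varepsilon^{2\gamma}\le n^{-c}$, they contribute $\prec\sqrt{D_in^{-c}}+n^{-c}$. For $r'_t$ we use $|\varphi|\le1$.

*Blocks $j>i$.* Condition on the history before block $j$. Then $\varphi$ is a function of $(\Xi,1_{\mathcal E})$, whose conditional mutual information with block $j$ is at most $I_j$. Combine (1) with the Donsker–Varadhan inequality and optimize over $y$. This gives
$$\mathbb E\int q\langle\varphi,M_j\rangle\,dt\le\sqrt{2I_j\,\mathbb E\mathcal V},$$
where $\mathcal V$ is the quadratic variation form of the time integral, evaluated at $\varphi$. Lemma 5(b) and Cauchy–Schwarz in $t$ give
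$$\mathbb E\mathcal V\prec K_j\,\mathbb E\int q\sum_z\bar p\varphi^2\,dt\le K_jD_i.$$

Set $\Theta=\max_jK_j(1+D_j)$, which is finite. The three bounds give $D_i\prec A_i+n^{-c}+\Theta$. By (5), $\Theta\prec n^{-c}(1+\Theta)$, and so $\Theta\prec n^{-c}$. Hence $D_0\prec n^{-c}$. ∎

### C. Proof of Theorem 2

Here $\gamma=\lambda_c$, $\rho=\sqrt b-1$ and $\nu\ge1/3$. Put
$$r=\lfloor\sqrt b\,(\log n)/\alpha\rfloor,\qquad\beta=\sqrt b\,(\log b)/\alpha\in(0.924,1),\qquad\Lambda=b^{r/2}n^\nu ,$$
so that $b^r\asymp n^\beta$.

**Step 1: the score.** For a half-edge $e$, let $\mathcal K_e$ contain both directions of every edge used by a nonbacktracking walk of $r$ edges starting with $e$. Put
$$\Phi_e=\operatorname{supp}(\delta_eB^r)\setminus\mathcal K_e,\qquad\psi_e=1_{\Phi_e}-\frac{|\Phi_e|}{|\mathcal K_e^c|}1_{\mathcal K_e^c}.$$
This vector has mean zero, $|\psi_e|\le1$, and $\|\psi_e\|_2^2\le Cb^r$.

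Call $e$ *regular* if $\|\psi_e-(\delta_eB^r)^\circ\|_2^2\le n^{-(1-\beta)/2}b^r$. Two given walks of at most $r+1$ edges close a cycle with probability $O(r^2/n)$. Hence the expectation of this squared distance is $\prec b^{2r}/n$. So w.h.p. all half-edges within a fixed distance of $v^*$ are regular.

A *contact* is a half-edge from an infected vertex to a protected vertex in the final state. Define
$$\sigma(e)=-\sum_{\text{contacts }f}\psi_e(f)$$
for regular $e$, and $\sigma(e)=0$ otherwise. Thus $\sigma(e)$ measures a shortage of contacts at distance $r$ from $e$.

**Step 2: reduction to the linear term.** A contact is created when its edge is spent. By Lemma 3, this happens at total rate $\prec n^\lambda(\iota a)^{1+\lambda}$, and w.h.p. never before time zero. Similarly, $|P|\prec n^\lambda$.

We first compare the actual and free rumors. A vertex has the same infection time in both unless its free infection path meets $P$. Such a path first enters $P$ through a contact. If this contact was created at time $t$, its free firing time is at least $t$. It has $\prec1/\iota(t)$ free descendants, by a Yule process bound up to $t_*$ and by locality afterwards. Summing over contacts shows that the two hot sets differ only within a set of $\prec n^\lambda$ half-edges.

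Let $\zeta=(1+\gamma-\beta)/2+\eta<0.205$, and define $t_3<t_2$ by $a(t_3)^{1+\lambda}=n^{-\zeta}$. The number of contacts created after $t_3$ is $\prec n^{\lambda-\zeta}\asymp n^{\lambda-1-\eta}\Lambda$, so we may ignore them.

Fix $e$ and reveal $\mathcal K_e$ before running the process. Every hot half-edge outside $\mathcal K_e$ then becomes a contact at the same rate
$$\mu_e=(1+\lambda)H^e/(U^e-1),$$
where the superscript restricts the counts to $\mathcal K_e^c$.

Given $\mathcal F_{t_*}$, locality splits the targets into $n^{o(1)}$ classes of independent variables. By Lemma 4 and Chernoff bounds, $\mathcal K_e\cup\Phi_e$ contains $\prec b^ra^2+n^\lambda$ unspent half-edges. For $t\le t_3$ this is $o(na^2)$. Hence, for all $e$,
$$\mu_e\le Kn^{\lambda-1}\iota^\lambda a^{\lambda-1}\quad\text{with }K\text{ tight}.\tag{6}$$
The compensated score therefore has predictable variation $\prec n^{\lambda-1}b^r$. By Freedman's inequality, its size is
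$$\prec (n^{\lambda-1}b^r)^{1/2}=n^{-(\lambda-\gamma)/2}\,n^{\lambda-1}\Lambda.$$
This is where the assumption $\lambda>\lambda_c$ is essential.

Next expand the hot set in the compensator by (2) and Lemma 5. The constant term vanishes against $\psi_e$. Keep the blocks up to step $m'$, a power of two of order $n^\eta$. With $V=V_{m'}$, their sum is
$$\mathcal L_t(f)=-a^2V(f)+a^d(VB)(f)-(a^2-a^d)V(\bar f).$$
The other terms, tested against $\psi_e$, have the following bounds up to factors $n^{o(1)}$. They hold in expectation for the maximum over $e$.

| Term | Bound | Reason |
|---|---|---|
| Remaining early blocks | $a^2b^{r/2}(n/m')^\nu$ | (1), Lemma 5(b) |
| Late blocks | $a^2b^{r/2}(n/\bar m)^{1/2}$ | (1), Lemma 5(b) |
| $r_t$ | $a^2b^{r/2}\sqrt n\,(\varepsilon^\gamma+\bar m^{-1/2})$ | Lemma 5(c) |
| $r'_t$ | $n/\bar m$ | Lemma 5(c) |
| Randomness after $t_*$ | $b^{r/2}$ | Locality, Hoeffding |
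| Actual minus free rumor | $b^{r/2}n^{\lambda/2}$ | Cauchy–Schwarz |

Each bound, multiplied by $a^{\lambda-1}$, is at most $n^{-c}\Lambda$ for $t\le t_3$. The last row is the most restrictive. It requires
$$\frac\lambda2+0.205\,\frac{1-\lambda}{1+\lambda}<\frac13,$$
which holds at $\lambda=0$ and $\lambda=0.54$, and hence between them by convexity. By Markov's inequality, w.h.p. and for all regular $e$,
$$\sigma(e)=-\int_0^{t_3}\mu_e\,\langle\delta_eB^r,\mathcal L_t\rangle\,dt+O(n^{\lambda-1-c}\Lambda).\tag{7}$$
We replaced $\psi_e$ using regularity and the bound $\|\mathcal L_t\|_2\prec a^2n^\nu\sqrt{m'}$.

**Step 3: passage to the tree.** Write $Q_{m'}F_t(y)=\sum_jw_jy^j$. Then $\sum_jw_jb^{j/2}\le Cn^\nu$. By Lemma 2(b), the terms with $j>C\log n$ can be dropped.

Classify pairs of walks with the same last edge by their longest common suffix. For $j\le r$, this gives
$$\langle\delta_eB^r,\delta_xB^j\rangle=b^jB^{r-j}(e,x)+\sum_{l=1}^{j}(b-1)b^{l-1}B^{r+j-2l+1}(e,\bar x).\tag{8}$$
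For $j>r$, exchange the roles of the two walks. Replacing each entry of $B^i$ by $b^i/(dn)$ turns (8) into $b^{r+j}/(dn)$, which is exactly what centering subtracts.

The coefficient of $B^i$ in (8) is $O(b^{(r+j-i)/2})$. Let $i_0=\lfloor(\log_bn)/10\rfloor$. By Lemma 2(c), the centered inner product equals the terms of (8) with $i\le i_0$, up to $O(n^{-c_1}b^{(r+j)/2})$, where $c_1>0$ does not depend on $\eta$. The term $V(\bar f)$ gives a centered entry of $B^{r+j}$ and is within the same error. As $\eta$ is small, these errors can be summed over the $O(m')$ particles.

W.h.p. the ball of radius $3i_0$ about $v^*$ is a tree, and $X_{m'}$ lies within distance $i_0$ of $v^*$. We may therefore compute (7) on the infinite tree, taking the main term to be zero for $e$ outside this ball. On the tree, define
$$s(t)=\frac{(Q_0F_t)(\sqrt b)}{\sqrt{2\pi r}},\qquad Y_m(e,t)=\frac{\langle\delta_eB^r,X_mQ_m(B)F_t(B)\rangle}{b^{r/2}s(t)}.$$
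Define $Y'_m$ with an extra factor $B/\sqrt b$ in the second argument. Then (7) becomes
$$\sigma(e)=b^{r/2}\int_0^{t_3}\mu_e\,s(t)\big(a^2Y_{m'}-\sqrt b\,a^dY'_{m'}\big)(e,t)\,dt+O(n^{\lambda-1-c}\Lambda).\tag{9}$$

Let $\kappa(e,x)=\sum_jb^{-(r+j)/2}\langle\delta_eB^r,\delta_xB^j\rangle$ on the tree. For fixed $e$ and $x$, it does not depend on $r$ once $r$ is large. By (8), $\kappa(e,x)\le Cg(\operatorname{dist}(e,x))$, where $g(i)=(1+i)b^{-i/2}$. If both edges point away from $v^*$, then $\kappa=b^{-i/2}$ when one is $i$ steps below the other, and $\kappa=0$ otherwise.

The function $(Q_mF_t)(\sqrt b\,y)/(Q_mF_t)(\sqrt b)$ generates a sum of independent Bernoulli variables and a mixed Poisson variable. For $m\le m'$, the Bernoulli part has variance of order $r$, so all point probabilities are $O(r^{-1/2})$. Hence one particle $x$ contributes at most $C(m+1)^{-\nu}g(\operatorname{dist}(e,x))$ to $Y_m$.

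For fixed $m$ and bounded $t-t_*$, the Poisson parameter is $\sqrt b\,\theta+O_{\mathbb P}(1)$. The conditional mean and variance of the sum are then both $r+O_{\mathbb P}(1)$. The local central limit theorem gives
$$Y_m(e,t),\ Y'_m(e,t)\ \longrightarrow\ \prod_{i<m}\Big(1+\frac\rho{d+\alpha i}\Big)^{-1}\sum_{x\in X_m}\kappa(e,x).\tag{10}$$

Let $x_j$ be the edge fired at step $j$; these edges are distinct. The kernel $g(\operatorname{dist})^2$ is bounded on $\ell^2$, since the distance-$i$ operator on the tree has norm $O((1+i)b^{i/2})$. Burkholder's inequalities therefore give
$$\mathbb E\sum_e|Y_{m'}-Y_m|^4\le C\,\mathbb E\sum_e\Big(\sum_{j>m}j^{\gamma-1}g(\operatorname{dist}(e,x_j))^2\Big)^2\le C\sum_{j>m}j^{2\gamma-2},$$
uniformly in $n$ and $t$. The same holds for $Y'$. So the right side of (10) converges in $L^4(\ell^4)$ to a field $Y$. For bounded $t-t_*$, both $Y_{m'}$ and $Y'_{m'}$ converge to $Y$, and their $L^4(\ell^4)$ norms are bounded for all $t$.

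Fix $e$ near $v^*$ and keep $t-t_*$ bounded. Since $p^*$ is uniform, the expected number of vertices of $\mathcal K_e$ that it could reach by then, even unobstructed, is $\prec n^{\lambda-1}b^r$. Thus $H^e\sim H$, and Lemma 3 gives
$$\mu_e\sim(1+\lambda)h_0\,n^{\lambda-1}\iota^\lambda a^{\lambda-1}/d.$$
Also $s(t)\le C(n\iota)^\nu/\sqrt r$ for all $t$, and for bounded $t-t_*$ the two sides are asymptotically proportional. By (6), dominated convergence applies in (9). After substituting $z=1-\iota$, the time integral is a positive multiple of
$$\int_0^1(1-z)^{\lambda+\nu-1}z^{\frac{1+\lambda}\alpha-1}(1-\sqrt b\,z)\,dz=\mathrm{Beta}\Big(\lambda+\nu,\frac{1+\lambda}\alpha\Big)\frac{\lambda(1-\nu)}{\lambda+\nu+\frac{1+\lambda}\alpha}>0.$$
Hence there are random $\sigma_n>0$, of order $n^{\lambda-1}\Lambda/\sqrt r$, such that
$$\max_e|\sigma(e)/\sigma_n-Y(e)|\to0\quad\text{in probability}.\tag{11}$$

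**Step 4: the estimator.** Let $e$ point away from $v^*$. Let $T_e$ be the infection time of its tail on the tree, measured from the start. Run the subtree of $e$ for a further time $u$. Then $e^{-\rho u}\sum_{x\text{ hot}}b^{-\operatorname{dist}(e,x)/2}$ is an $L^2$-bounded martingale. Its limit $W_e$ is a cascade limit with factors $b^{-1/2}e^{-\rho\tau}$, where $\tau$ is a weight. By (KP), $W_e$ is positive and has all moments.

The rumor grows as a random multiple of $e^{\alpha u}$. So (10) gives
$$Y(e)=\Gamma e^{-\rho T_e}W_e$$
with a common random constant $\Gamma>0$. Since $Y\in\ell^4$, (11) shows that the tail $\hat v$ of a maximizer of $\sigma$ is at tight distance from $v^*$. Balls around $\hat v$ are the required confidence sets.

Now fix a large $h$. Give mass $\max\{\sigma(e),0\}^{\alpha/\rho}$ to each edge that points away from $\hat v$ at distance $h$ from it. Output the vertex at which every branch has less than half the total mass, if there is one.

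As $n\to\infty$, these masses become proportional to $e^{-\alpha T_e}W_e^{\alpha/\rho}$. Within a generation, the $W_e$ are i.i.d. and independent of the $T_e$, and $\sum e^{-2\alpha T_e}\to0$ as $h\to\infty$. So the mass in any fixed subtree is asymptotically a common multiple of $\sum e^{-\alpha T_e}$. This martingale converges to the subtree's limiting number of hot half-edges, normalized by $e^{\alpha u}$. By Lemma 1, the success probability is at least $\pi_d-o(1)$ as $n\to\infty$ and then $h\to\infty$.

For the upper bound, give the detector the whole state at the moment the $m$-th vertex is infected, for fixed $m$. By the Markov property, $O$ then adds nothing. Up to $o(1)$ in total variation, this is the problem on the tree together with an independent protected set. Letting $m\to\infty$ in Lemma 1 gives $\limsup_n\pi_{n,d}(\lambda)\le\pi_d$. ∎

### D. Proof of Theorem 3

In this proof, time is measured from the start. Put
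$$s_0=\frac{\log n}{\alpha\max\{1,\lambda\}},\quad q=\min\{1,n^{\lambda-1}\},\quad r=\lfloor(1-\eta)s_0\rfloor,\quad g=\lfloor\eta s_0\rfloor,\quad K=\lceil n^\eta/q\rceil.$$
The hypothesis on $\lambda$ gives $K\le\min\{b^r,n^{1/2-\eta}\}$. Let $f(v)$ be the fraction of nonbacktracking walks of length $r$ from $v$ that meet $P$. For a small $\delta'\in(0,\eta)$, list every $v$ whose $g$-ball is a tree and for which $f(v)<qn^{-\delta'}$.

*The source is listed.* A random walk of this kind from $v^*$ repeats a vertex with probability $O(r^2/n)$, which we may ignore. Call it *slow* if its weight exceeds $(1-\eta/2)s_0$. This has probability at most $n^{-c_2}$ for some $c_2>0$. A given vertex is within protector passage time $u$ of $p^*$ with probability at most $Ce^{\lambda\alpha u}/n$, independently of the weights.

If a walk that is not slow meets $P$, its first protected vertex was protected by time $(1-\eta/2)s_0$. Such walks contribute $\prec qn^{-c}$ to $\mathbb Ef(v^*)$. When $\lambda\ge1$, slow walks contribute at most $n^{-c_2}$.

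When $\lambda<1$, take $c_3\le c_2/(2\alpha)$ small. By Lemma 3, $S/U\le n^{-c}$ at time $s_0+c_3\log n$. By a first moment bound, the susceptible components then have bounded diameter w.h.p. So every vertex of $P$ is within bounded distance of one that is already protected. On this event, slow walks contribute $\prec qn^{-c_2/2}$. Markov's inequality now shows that $v^*$ is listed w.h.p., if $\delta'$ is small.

*The list is short.* Take $s_1=s_0-\delta''\log n$, with $\delta''$ small in terms of $\delta'$. Comparison with Yule processes shows that w.h.p. at most $n^{1-c}$ vertices are reached by $s_1$, and $H\ge qn^{1-\delta'/4}$ on $[s_1-1,s_1]$. We work on this event. Call $v$ *remote* if its $g$-ball is a tree with no vertex infected by time $3\eta s_0$. W.h.p. only $n^{O(\eta)}$ vertices with tree balls are not remote.

Fix $v$ and reveal a large constant number $p$ of random walks from it. Except with probability $n^{-3}$, at least $p/4$ of them form disjoint paths below depth $g$ that avoid $v^*$ and have unrevealed side edges. Suppose $v$ is remote. The end of such a path can be infected by $s_1$ in only two ways:

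- The rumor enters through a side edge. This occurs at rate $O(rn^{-c})$.
- The rumor crosses $r-g$ edges in time at most $(1-3\eta)s_0$. This has probability at most $n^{-c}$, independently for the different paths.

Thus the probability that $v$ is remote and all $p$ ends are infected is $O(n^{-3})$. By Markov's inequality for the $p$-th moment, w.h.p. at least half the walks from every remote vertex have ends that are uninfected at $s_1$.

Next reveal $K$ random walks from $v$ before running the process. They close $\prec1$ cycles. If the $g$-ball is a tree, each cycle affects $\prec1+Kb^{-g}$ walks. Each walk is sampled $\prec1$ times. So, for remote $v$, w.o.p. at least $Kn^{-o(1)}$ distinct ends have an unrevealed edge and are uninfected at $s_1$.

Since $H\gg Kr$, these ends become protected during $[s_1-1,s_1]$ at total rate at least $n^{\eta-\delta'/4-o(1)}$, until half of them are protected. Hence w.o.p. at least $n^{\eta-\delta'/2}$ sampled walks meet $P$. This has negligible probability when $f(v)<qn^{-\delta'}$. So w.h.p. no remote vertex is listed. Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

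## V. PROOF OF LEMMAS

### A. Proof of Lemma 2

The graph is $d$-connected w.h.p. [16]. The expected number of $j$-sets spanning at least $j+x$ edges is at most $C^j(j/n)^x$. Summing over $j\le n^{0.9}$ with $x=\lfloor C'j/\log n\rfloor+1$ and $C'$ large proves (a).

All nontrivial eigenvalues of the adjacency matrix $A$ have modulus at most $2\sqrt b+o(1)$ w.h.p. [10], and the error is in fact $n^{-c}$ [12], [13, Theorem 1.1]. By [11], on vectors of mean zero, $B$ is unitarily equivalent to a direct sum of bounded triangular blocks of size at most two. Their eigenvalues have modulus at most $\sqrt b+o(1)$. This proves (b).

For (c), we use the local law [12, Theorem 4.2], restated in [13, Theorem 2.4]. Fix a small $c'>0$. Take the union of the balls of radius $c'\log n$ around $x$ and $y$, and attach trees to make it $d$-regular. W.h.p., uniformly in $x,y$ and $|\operatorname{Im}z|\ge n^{-1/2}$, the entry $(A/\sqrt b-z)^{-1}_{xy}$ is within $n^{-c}$ of the corresponding entry for this extension. W.h.p. each component of each extension has at most one cycle.

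Let $A_j(x,y)$ count nonbacktracking walks of length $j$. Then
$$\sum_jA_ju^j=(1-u^2)(1-uA+bu^2)^{-1}.$$
Subtract the term of the trivial eigenvalue, and apply Cauchy's formula on $|u|=b^{-1/2}(1-1/\log n)$. The relevant spectral parameter is $z=\sqrt b\,u+1/(\sqrt b\,u)$. The arcs where $|\operatorname{Im}z|<n^{-1/2}$ have length $\prec n^{-1/2}$, and the generating functions are $\prec1$ there. An extension has $O(1)$ walks of each length from $x$ to $y$. Hence
$$|A_j(x,y)-db^{j-1}/n|\le C+n^{-c}b^{j/2}\qquad(j=O(\log n)).$$
For $j\ge3$, classifying walks by their first and last edges gives
$$A_{j-1}(\text{head }e,\text{tail }f)=B^j(e,f)+B^{j-1}(\bar e,f)+B^{j-1}(e,\bar f)+B^{j-2}(\bar e,\bar f).$$
The means obey the same recursion. Solving it writes a centered entry of $B^j$ as a signed sum of $O(j^2)$ centered entries of the $A_i$, $i<j$, and bounded initial terms. ∎

### B. Proof of Lemma 3

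Until time zero, the two processes agree w.h.p. with independent Yule processes. So $h_0$ and $1/h_0$ are tight. Stop when $h_t$ first exceeds $n^\eta$.

Change time by $dy=(R+\lambda H)\,dt/(U-1)$. Susceptible vertices now disappear independently at rate $d$, and $U$ decreases by two at rate $U-1$. Chernoff bounds for these death processes give, uniformly,
$$|U-U_0e^{-2y}|+|S-S_0e^{-dy}|\prec1+e^{-y}\sqrt{n\min\{y,1\}}.$$
Also $H/(n\iota a^2)\le n^\eta(n\iota a)^{\lambda-1}$. As long as $|y+\log a|\le1$ and $\varepsilon+y\ge c\iota$, we obtain
$$\frac{dy}{dt}=\big(1-(1-\varepsilon)e^{-\alpha y}\big)\big(1+O(n^{-\eta/2}e_t)\big).$$
Without the error, the solution is $-\log a$. Since $t_2=O(\log n)$, separating variables gives $y(t)=-\log a(t+O(e_t))$. This keeps the two conditions in force and proves the estimates for $U$, $R$ and $S$. With $H=0$, the argument holds w.o.p.

The drift of $H$ is
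$$H\big[\lambda(b(1-\iota)-1)-\iota+O(n^{-c})\big].$$
The main term in brackets is the logarithmic derivative of $\iota^\lambda a^{1+\lambda}$. So $h_t$ is $1+o(1)$ times a nonnegative martingale. By Doob's inequality, its supremum is tight and the stopping rule is w.h.p. never triggered. Up to $t_*+O(1)$, its predictable variation is $O_{\mathbb P}(\int(n\iota)^{-\lambda}dt)=o_{\mathbb P}(1)$. Finally, $(n\iota)^\lambda a^{1+\lambda}\le n^{-2\eta}$ at $t_2$. ∎

### C. Proof of Lemma 4

Given the history at time $s$, explore backwards from an unreached target $w$ in order of passage time. The exploration first meets a hot half-edge after time $T(w)-s$. In the configuration model, each step does so with probability at least $R_s/(dn)\ge c\iota(s)$. So w.o.p. it ends within $J_s=\iota(s)^{-1}\log^2n$ steps.

By Markov's inequality, this remains true conditionally on the graph and the history, outside an event of negligible probability. A union bound covers all targets and the at most $dn$ successive states. This proves the first bound.

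By Lemma 2(a), an explored set of $j$ vertices grows at rate at least $\max\{d,(\alpha-C/\log n)j\}$. For an edge target there is also a first step of rate two. The exponential moment of order $y<k$ of the time to exceed $J_s$ vertices is therefore $\prec J_s^{y/\alpha}$. Hence
$$\mathbb P(T(w)>t\mid\mathcal F_s)\prec\big(\iota(s)^{-1/\alpha}e^{-(t-s)}\big)^y\asymp a(t)^y\qquad(t\ge t_*).$$
Let $y\uparrow k$. For $t\le t_*$ the bound is trivial.

A specified vertex is the parent of the $j$-th vertex with probability at most $C/j$. So the first $J$ vertices contain a chain of length $l$ with probability at most
$$(C\log J)^l/l!.\tag{12}$$
Taking $J=J_{t_*}$ and $l$ of order $\log n/\sqrt{\log\log n}$ proves locality. ∎

### D. Proof of Lemma 5

**Early blocks.** By Lemma 2(b), $Q_j(B)F_t(B)$ has norm $\prec(N/(j+1))^\nu$ on vectors of mean zero. Each step applies this operator to a centered vector of bounded norm. Orthogonality of the increments gives (a).

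Tested against $\psi$, the increment at step $j$ has the form $u_j(x_j)-\operatorname{avg}_{x\in X_{j-1}}u_j(x)$. Within a block of size $m$,
$$\|u_j\|_2\prec a^k(N/m)^\nu\|\psi\|_2,\qquad \|u_j-u_{j-1}\|_2\le C\|u_j\|_2/m.$$
Thus the pointwise maximum of $|u_j|$ over the block satisfies the first of these bounds too. On $\mathcal E$, the $x_j$ are distinct and each $X_j$ is a set. Both quadratic variations are therefore at most a constant times the squared norm of this maximum. This gives (b).

**Late blocks.** Let $\Delta(x,w)\ge0$ be the drop in $\mathbb P(T(w)>t\mid\mathcal F_s)$ when the hot half-edge $x$ fires at time $s<t$. The backward equation and Lemma 4 give
$$\sum_x\Delta(x,w)=-\partial_t\mathbb P(T(w)>t\mid\mathcal F_s)\le d\,\mathbb P(T(w)>t\mid\mathcal F_s)\prec a^k.\tag{13}$$

Couple the processes with and without this firing. After a further time $u$, they differ at $w$ with probability at most
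$$K_u(x,w)=\sum_{j\ge0}\mathbb P(\mathrm{Gamma}(j,1)\le u)\sum_{f\in\mathrm{In}(w)}B^j(x,f).$$
The rows of $K_u$ have sum $O(e^{\alpha u})$. By Lemma 2(b), they have Euclidean norm $\prec e^{\rho u}+e^{\alpha u}/\sqrt n$, which is $O(e^{\rho u})$ for $u\le t_*$.

If $t\le t_*$, then $\Delta\le K_{t-s}$. If $t>t_*$, condition on the two states at $t_*$. By locality, they matter only if they differ within distance $\ell+1$ of $w$. In that case, the difference in probabilities is $\prec a^k$ by Lemma 4. Since $b^\ell=n^{o(1)}$, in both cases
$$\sum_w\Delta(x,w)\prec a^kN/m_i,\qquad\sum_w\Delta(x,w)^2\prec a^{2k}(N/m_i)^{1-\gamma}.\tag{14}$$
There are $O(m_i)$ hot half-edges, so the second bound gives (a).

For (b), use
$$\Big(\sum_w\psi(w)\Delta(x,w)\Big)^2\le\Big(\sum_w\Delta(x,w)\Big)\Big(\sum_w\psi(w)^2\Delta(x,w)\Big).$$
With (13) and (14), this bounds the predictable variation. The sum of $\Delta(x,w)$ over actual firings has jumps and compensator $\prec a^k$, so it is also $\prec a^k$. This bounds the optional variation.

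**Remainders.** We must compare $\mathbb E[Z_t\mid\mathcal F_0]$ with $a^k+L_{\bar m}$. In the configuration model, condition on the first $\bar m$ firings and choose $w$ uniformly.

Take a forest with $k$ roots in which every element has $b$ children. Map the roots to $\mathrm{In}(w)$, and map the children of $y$ to the predecessors of its image, in random order. Put $\xi_y=1$ if the image of $y$ is hot at time zero, and $\xi_y=0$ otherwise. Every image is uniform, so $\mathbb E\xi_y=\varepsilon$ exactly.

Give the elements independent weights. Let $t_y$ be the total weight from the root to $y$, inclusive, and put $\mathcal T_t=\{y:t_y\le t\}$. The order of entry is independent of the size, and
$$\mathbb P(|\mathcal T_t|=j)=\binom{k/\alpha+j-1}{j}e^{-kt}(1-e^{-\alpha t})^j.$$
Since $1-e^{-\alpha\theta}=(1-\varepsilon)(1-e^{-\alpha t})$, every finite $\mathcal S$ satisfies
$$(1-\varepsilon)^{|\mathcal S|}\,\mathbb P(\mathcal T_t=\mathcal S)=a^k\,\mathbb P(\mathcal T_\theta=\mathcal S).\tag{15}$$
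Put $J=\lceil\varepsilon^{-1}\log^2n\rceil$. W.o.p. $|\mathcal T_\theta|\le J$, and by (12) the first $J$ elements have depth at most $\log^2n$. Moreover,
$$\mathbb E\big[(1-\varepsilon)^{-|\mathcal T_\theta|};\,|\mathcal T_\theta|\le J\big]=a^{-k}\,\mathbb P(|\mathcal T_t|\le J)\prec1.\tag{16}$$

Consider any rooted subforest with at most $2J$ elements and this depth. Reveal its images from the roots down. Abandon a branch when it meets a hot half-edge, or a vertex or edge seen before. A given element fails to be reached by a fresh pairing with probability $\prec J/n+\varepsilon\prec1/\bar m$. There are $\prec1$ hot encounters. So each fresh pairing is hot with conditional probability $\varepsilon$, up to a relative error $\prec1/\bar m$.

We can therefore couple $\xi$ with i.i.d. Bernoulli$(\varepsilon)$ marks $\xi'$ so that
$$\varepsilon-\mathbb P(y\text{ is reached and }\xi_y=\xi'_y=1)\prec\varepsilon/\bar m.$$
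Call $y$ *defective* if one of its marks is one and this event fails. Both marks have mean exactly $\varepsilon$, so
$$\mathbb E\,\#\{\text{defective elements}\}\prec J\varepsilon/\bar m\prec1/\bar m.\tag{17}$$

The backward exploration from $w$ is obtained from $\mathcal T_t$ by pruning at repeated vertices. By (17), except with probability $\prec1/\bar m$, the first marked element is among the first $J$ and is not pruned. In that case,
$$Z_t(w)=1\{|\mathcal T_t|\le J\}\prod_{y\in\mathcal T_t}(1-\xi_y).$$
Write $\hat\xi=(\xi-\varepsilon)/(1-\varepsilon)$, and let $\mathbb E_{\mathcal T}$ average over the weights. By definition, $L_{\bar m}(w)=-a^k\,\mathbb E_{\mathcal T}\sum_{y\in\mathcal T_\theta}\hat\xi_y$. By (15), the remainder at $w$ is, up to an $L^1$ error $\prec1/\bar m$,
$$a^k\,\mathbb E_{\mathcal T}\big[\Upsilon;\,|\mathcal T_\theta|\le J\big],\qquad\Upsilon=\prod_{y\in\mathcal T_\theta}(1-\hat\xi_y)-1+\sum_{y\in\mathcal T_\theta}\hat\xi_y.$$
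By (16) and (17), the part where the first $J$ elements carry more than $\log^3n$ marks also has $L^1$ norm $\prec1/\bar m$. Put these two errors into $r'_t$, and the rest into $r_t$.

Compute $\mathbb Er_t(w)^2$ using two independent copies $\mathcal T_\theta,\mathcal T'_\theta$ with the same marks. By (16) and (17), replacing $\xi$ by $\xi'$ costs $\prec a^{2k}/\bar m$. For independent marks, orthogonality gives
$$\mathbb E[\Upsilon\Upsilon'\mid\mathcal T_\theta,\mathcal T'_\theta]=\sum_{j\ge2}\binom Ij\Big(\frac\varepsilon{1-\varepsilon}\Big)^j,\qquad I=|\mathcal T_\theta\cap\mathcal T'_\theta|.\tag{18}$$
Since $b\,\mathbb Ee^{-\rho(\tau+\tau')}\le1$ for independent weights $\tau,\tau'$, (KP) gives
$$I\le e^{2\rho\theta}\sum_{\operatorname{depth}(y)\le\log^2n}e^{-\rho(t_y+t'_y)}\prec(\iota/\varepsilon)^{1-\gamma}.$$
So (18) is $\prec\varepsilon^{2\gamma}\iota^{2-2\gamma}$. The exceptional event is negligible by Cauchy–Schwarz and (16), because (18) is at most $(1-\varepsilon)^{-(|\mathcal T_\theta|+|\mathcal T'_\theta|)/2}$. This proves (c). ∎

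### E. Proof of Lemma 6

**An auxiliary process.** Call an unspent half-edge *ordinary* if its vertex is not protected. Maintain a matching of the $U'=U-H$ ordinary half-edges, with one *spare* when $U'$ is odd. When a matched half-edge is deleted, its mate is joined to the spare, or becomes the spare if there is none. Deleting the spare simply removes it. Start from $G_0$ and delete the half-edges of $p^*$. There are three transitions.

1. Each hot half-edge other than the spare fires to its mate at rate one.
2. Each susceptible vertex is captured at rate $\lambda H/n$ before $t_1$, and at rate $\lambda H/(na^2)$ afterwards. A uniform half-edge of it is joined to a uniform unspent protector half-edge. All its half-edges are deleted from the matching.
3. After $t_1$, each hot half-edge is joined to a uniform unspent protector half-edge at rate $(1+\lambda)H/(dna^2)$, and is deleted from the matching.

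Given the history of spent edges and the spare, the matching is uniform. Just after a deletion, any spare is uniform too. At a time $u$ since the last deletion, the conditional law of the spare has density at most $e^u$, because only its own clock has been suppressed. While $H\ge1$, deletions occur at a rate bounded below. So w.h.p. $u\le\sqrt{\log n}$ whenever a spare exists.

Compare the transition rates of this history with those of the true process, using Lemma 3. In transition 1, the relative difference is $O((e^u+H)/U)$. After $t_1$, in transitions 2 and 3, it is $O(e_t)$. Pairings of two protector half-edges, which we omitted, have total rate $O(H^2/U)$. The changes before $t_1$ cost $\prec(n\omega)^\lambda\omega=n^{-2\eta}$, apart from terms of the same forms.

Thus the integral of $\sum(\sqrt{\text{rate}}-\sqrt{\text{rate}'})^2$ is, w.h.p.,
$$\prec n^{-2\eta}+\int\Big(\frac{(1+H)^2}{U}+He_t^2\Big)dt\prec n^{-c}.$$
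When this Hellinger process tends to zero in probability, so does the total variation distance between the histories [19, Section V.4]. At $t_2$ we have $H=0$ w.h.p., and the remaining matching is uniform in both processes. We may therefore use the auxiliary process to produce $O$.

**The simulation.** Generate the captures before $t_1$ by a Yule process, at independent uniform vertices. Include $p^*$ among these early captures. Generate later transitions 2 and 3 by thinning a Poisson process $\Pi$ with intensity $q(t)$ per site. The thinning probabilities depend only on $H$ and $t$, and are w.h.p. at most one. A retained point acts exactly when its site is susceptible or hot.

Couple the auxiliary rumor with the free rumor on $G_0$, using the same weights on unmodified edges. We claim that, on $\mathcal E$, w.h.p. every point $(z,t)$ of $\Pi$ finds the status $\chi_t(z)$.

By (3), there are $\prec\omega^{-2}$ points, including early captures. Their sites are uniform and independent of the free rumor. So w.h.p. they are more than $2\ell+4$ apart. There are $\prec(n\omega)^\lambda$ early captures, and $O_{\mathbb P}(n\omega)$ vertices are infected by $t_1$. Hence w.h.p. no early capture or neighbor of one is infected before $t_1$.

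Let $w$ be one of the targets in (2) for a point of $\Pi$. Its status can be changed by an earlier point $(z',s)$ in only two ways.

- The free infection path to $w$ passes within distance one of $z'$. Paths of weight $O(\log n)$ have $O(\log n)$ edges w.h.p., so this has probability $\prec1/n$ per pair.
- The rumor arrives sooner through a new edge. Consider the last new edge on its route, and take $z'$ to be the point next to its head. Then $\mathcal B_{\max\{s,t_1\}}(w)$ comes within distance one of $z'$. By Lemma 4, this has probability $\prec1/(n\iota(\max\{s,t_1\}))$.

By (3), the sum over all pairs is $\prec\omega^{-4}/n\to0$. This proves the claim.

The final graph and protected set can now be built from $G_0$ and $\{(z,t)\in\Pi:\chi_t(z)=1\}$, by performing only the deletions and the protector's pairings. Transition 1 changes no edge, so it need not be known. The time between the start and time zero is a Yule time independent of the branching walk, and can be sampled separately.

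By locality and the separation of the points, their statuses are conditionally independent given $\mathcal F_{t_*}$, up to negligible error. So this point set can be replaced by $\Xi$. Finally, w.h.p. no loop or multiple edge of $G_0$ is modified. Hence the event that the output is simple while $\mathcal E$ fails has probability $o(1)$. ∎

## VI. CONCLUSION

On random regular networks, a single randomly placed active protector can leave a permanent record of where a rumor began. For degrees 3, 4 and 5, the threshold rate is $(\sqrt{d-1}-1)/(\sqrt{d-1}+1)$. Just above it, the final state is as good for detection as a large snapshot on the infinite tree.

Three questions remain open. We conjecture that the same formula gives the threshold for $d\ge6$, where our bounds do not meet. We expect the limit $\pi_d$ to persist beyond $\lambda=0.54$, where we have proved only the existence of short lists. The behavior at $\lambda=\lambda_c$ is also unknown.
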